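\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\DeclareMathOperator{\diam}{diam}

\title{Determining the Winner Without Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bella\"iche and Rosenzweig proved that Player II wins the Gale--Stewart game on the complete binary tree whenever the target set has Hausdorff dimension less than $\frac12$. We give a one-paragraph proof that uses no determinacy theorem and shows that Player II can fix all of her moves before the game begins. We also give short proofs, by explicit strategies, of their two criteria for Schmidt games in which Player II has $m$ replies with disjoint interiors: one for the full game on a complete metric space, and one for subgames on a complete doubling space. An example shows that the second criterion fails without the doubling assumption, contrary to their conjecture.
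\end{abstract}

\section{Introduction}

\paragraph{Win-lose alternating-move games.}
Two players take turns writing a sequence of bits. Player I writes $a_0,a_2,\dots$, Player II writes $a_1,a_3,\dots$, and each sees all earlier moves. Player I wins if the sequence belongs to a given \emph{target set} $W\subseteq\Omega:=\{0,1\}^{\N}$, and Player II wins if it does not. Gale and Stewart (1953, \cite{GS}) showed that one of the players has a winning strategy when $W$ is open or closed, and Martin (1975, \cite{Martin}) showed the same for every Borel set.

\paragraph{Which player wins?}
These theorems do not name the winner. Bella\"iche and Rosenzweig (2026, \cite{BR}) found a criterion that does. Give $\Omega$ the metric in which two sequences that first differ at coordinate $n$ are at distance $2^{-n}$. Their main theorem says that Player II has a winning strategy whenever $\dimH(W)<\frac12$, with no measurability assumption on $W$.

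\begin{example}[from \cite{BR}]
\label{ex:cantor}
Let $\mathcal C\subseteq[0,1]$ consist of the numbers that can be written in base $5$ with the digits $1$ and $3$ alone, and let $W$ be the set of binary expansions of points of $\mathcal C$. Then $\dimH(W)=\log_5 2<\frac12$, so Player II can keep the number being written out of $\mathcal C$. One might expect that she has to watch her opponent closely in order to do so.
\end{example}

\paragraph{Main result.}
In fact she need not watch at all. We prove the theorem of \cite{BR} in the following stronger form, which also includes its refinement in terms of Hausdorff measure \cite[Section 4.3]{BR}.

\begin{theorem}
\label{thm:main}
Let $W\subseteq\Omega$ satisfy $\dimH(W)<\frac12$ or, more generally, $\cH^{1/2}(W)<1/\sqrt2$. Then there is a sequence $y\in\Omega$ such that Player II wins by playing $y_0,y_1,\dots$ in order, whatever Player I does. In particular, $W$ is determined.
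\end{theorem}

The idea is to erase the moves of Player I. This at most doubles the Hausdorff dimension, so it turns $W$ into a set of dimension less than $1$. Such a set misses some sequence $y$, and Player II plays $y$. In Example~\ref{ex:cantor}, she can therefore announce every second binary digit in advance, and no choice of the other digits gives a point of $\mathcal C$.

\paragraph{Earlier proofs.}
There are two proofs in \cite{BR}. The first computes the dimension of the set of plays consistent with a strategy of Player I, using the dimension game of Das, Fishman, Simmons, and Urba\'nski (2024, \cite{DFSU}). The second, following a suggestion of Meyerovitch, lets Player II toss coins against a fixed strategy of Player I. Both show that Player I has no winning strategy, and then obtain one for Player II from a Borel hull of $W$ and Martin's theorem.

The closest other work is that of Kraizberg (2026, \cite[Lemmas 2.7 and 2.10]{Kra}). He shows that Player II can avoid a union of cylinders of lengths $n_j$ if $\sum_j2^{-\lfloor n_j/2\rfloor}<1$. Applied to a cover of $W$, this also gives her a winning strategy. His proof goes through open determinacy, compactness, and an induction on the number of cylinders. The same sum appears in our proof, where it simply bounds the measure of a set of sequences.

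The ingredients of our proof are not new. The effect of a H\"older map on dimension is classical \cite[Chapter 2]{Fal}. Schmidt (1966, \cite{Sch}) read one player's choices as digits after fixing a strategy of the other, and the isometry in \cite[Section 4.2]{BR} is used in the same way. Kraizberg erases the moves of Player I from finite positions in order to form prefix codes. The simplification comes from applying the erasing map to $W$ itself, with no strategy fixed: a point outside the image is already a winning strategy.

\paragraph{Schmidt games.}
In the $(\alpha,\beta)$-Schmidt game the players choose nested closed balls in a complete metric space, with Player I shrinking the radius by the factor $\alpha$ and Player II by the factor $\beta$. Suppose that Player II always has $m$ replies with pairwise disjoint interiors. Extending a theorem of Schmidt for Hilbert spaces, Bella\"iche and Rosenzweig \cite[Section 6]{BR} proved that she can avoid every set of dimension less than $\log m/\log(1/(\alpha\beta))$. They did so for the full game on any complete space, and for subgames, in which the moves are restricted, on complete doubling spaces.

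We prove both results directly (Theorems~\ref{thm:schmidt} and~\ref{thm:subgame}), again without determinacy. Player II turns a cover of the target into point masses, and moves to the lightest of her $m$ balls. This is the potential method of Erd\H{o}s and Selfridge (1973, \cite{ES}). For related potential strategies in Schmidt games, see Badziahin, Harrap, Nesharim, and Simmons (2024, \cite{BHNS}). In the full game we also use a device from \cite{BR}, credited there to Das and Simmons: Player II periodically keeps the center of her opponent's ball. For subgames on doubling spaces, our proof also covers targets of measure zero in the critical dimension. Proposition~\ref{prop:counter} shows that the doubling assumption cannot be dropped for subgames, which disproves the conjecture in \cite[Section 6.3]{BR}.

\paragraph{}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:tight} discusses its sharpness and larger alphabets. Section~\ref{sec:metric} treats Schmidt games and is independent of Sections~\ref{sec:main} and~\ref{sec:tight}.

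\section{Preliminaries}
\label{sec:prelim}

\subsection{Alternating-Move Games}
We write $\N=\{0,1,2,\dots\}$. A \emph{strategy} assigns a move to every finite history at which its owner is to play. It is \emph{winning} if its owner wins every play in which she follows it, and $W$ is \emph{determined} if one of the players has a winning strategy.

A \emph{cylinder of length $k$} is the set of all sequences in $\Omega$ with $k$ prescribed initial bits. We denote by $\lambda$ the fair-coin probability measure on $\Omega$, which gives such a cylinder measure $2^{-k}$.

\subsection{Hausdorff Dimension}
For a subset $S$ of a metric space and $s\ge0$, let
\[
\cH^s(S):=\sup_{\rho>0}\ \inf\Bigl\{\sum_j(\diam U_j)^s\ \Bigm|\ S\subseteq\bigcup_jU_j,\ \diam U_j<\rho\Bigr\},
\]
where the covers are countable and consist of non-empty sets. The \emph{Hausdorff dimension} of $S$ is $\dimH(S):=\inf\{s\ge0\mid\cH^s(S)=0\}$. We need only two immediate consequences of these definitions. If $\dimH(S)<s$, then $\cH^s(S)=0$. If $\cH^s(S)<t$, then $S$ has a countable cover with $\sum_j(\diam U_j)^s<t$.

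\section{Determining the Winner}
\label{sec:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\pi(a_0,a_1,a_2,\dots):=(a_1,a_3,a_5,\dots)$ be the sequence of moves of Player II. Since $\cH^{1/2}(W)<1/\sqrt2$, we can cover $W$ by sets $U_j$ with $\sum_j\sqrt{2\diam U_j}<1$. If $\diam U_j=2^{-n}$, then the elements of $U_j$ share their first $n$ bits, so $\pi(U_j)$ lies in a cylinder of measure
\[
2^{-\lfloor n/2\rfloor}\le\sqrt{2\diam U_j}.
\]
If $\diam U_j=0$, then $\pi(U_j)$ is a point, of measure zero. Thus $\pi(W)$ lies in a set of $\lambda$-measure less than $1$, and there is a sequence $y\notin\pi(W)$. If Player II plays $y_0,y_1,\dots$, the resulting play $x$ has $\pi(x)=y$, so $x\notin W$.
\end{proof}

\subsection{A Corollary of the Proof}
When $\cH^{1/2}(W)=0$, the sum in the proof can be made arbitrarily small, so $\pi(W)$ is a null set.

\begin{corollary}
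\label{cor:random}
If $\cH^{1/2}(W)=0$, and in particular if $\dimH(W)<\frac12$, then $\lambda$-almost every sequence $y$ wins for Player II against all moves of Player I.
\end{corollary}

This contains the coin-tossing theorem of \cite[Section 4.4]{BR}, in which the strategy of Player I is fixed first. By Corollary~\ref{cor:random}, Player II wins almost surely even if all of her tosses are shown to Player I before the game.

\section{Tightness and Larger Alphabets}
\label{sec:tight}

As observed in \cite{BR}, the constants $\frac12$ and $1/\sqrt2$ cannot be increased.

\begin{example}
Let $W=\{x\in\Omega\mid x_{2n}=0\text{ for all }n\}$. Player I wins by always playing $0$. For every $k$, the set $W$ is covered by $2^k$ cylinders of length $2k+1$. Hence $\cH^{1/2}(W)\le2^k\cdot2^{-(2k+1)/2}=1/\sqrt2$, and $\dimH(W)\le\frac12$.
\end{example}

For general targets, winning with a fixed sequence is stronger than winning. If $W=\{x\mid x_0\ne x_1\}$, then Player II wins by copying the first move, but no fixed sequence wins for her.

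\begin{remark}
Replace $\{0,1\}$ by an alphabet of $m\ge2$ letters, and the distance $2^{-n}$ by $m^{-n}$. Since $m^{-\lfloor n/2\rfloor}\le\sqrt{m\cdot m^{-n}}$, the same proof, with the uniform product measure, gives Player II a winning fixed sequence whenever $\cH^{1/2}(W)<1/\sqrt m$. This contains the $m$-adic criterion of \cite[Section 5.3]{BR}.
\end{remark}

\section{Games on Complete Metric Spaces}
\label{sec:metric}

\subsection{Schmidt Games and Light Moves}
Let $(X,d)$ be a complete metric space, let $S\subseteq X$, let $\alpha,\beta\in(0,1)$, and put $q:=\alpha\beta$. We write $B(z,r)$ and $\overline B(z,r)$ for open and closed balls, and $E^\circ$ for the interior of a set $E$. The \emph{$(\alpha,\beta)$-Schmidt game with target $S$} runs as follows.
\begin{itemize}
\item Player II opens with a closed ball $B_0$ of some radius $r_0>0$. Put $r_n:=q^nr_0$.
\item In round $n\ge1$, Player I chooses a closed ball $A_n\subseteq B_{n-1}$ of radius $\alpha r_{n-1}=r_n/\beta$. Player II then chooses a closed ball $B_n\subseteq A_n$ of radius $r_n$.
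\end{itemize}
The balls have exactly one common point, the \emph{outcome}, and Player II wins if it lies outside $S$. In a \emph{subgame}, each move, including the opening, must be taken from a prescribed non-empty family of legal moves, which may depend on the history.

\begin{definition}[light move]
Fix an integer $m$ and a finite Borel measure $\mu$ on $X$. Player II makes a \emph{light move} if she takes $m$ available replies with pairwise disjoint interiors and plays one whose interior has the least $\mu$-measure.
\end{definition}

The sets $B_n^\circ$ decrease. At a light move in round $n$, the $m$ interiors are disjoint subsets of $B_{n-1}^\circ$, so $\mu(B_n^\circ)\le\mu(B_{n-1}^\circ)/m$. Consequently,
\begin{equation}
\label{eq:light}
\mu(B_n^\circ)\le m^{-k}\mu(X)\quad\text{if $k$ of the moves $B_1,\dots,B_n$ are light.}
\end{equation}

The measure $\mu$ will be built from a cover of $S$ whose radii have been rounded to a geometric sequence.

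\begin{lemma}
\label{lem:cover}
Let $s,c>0$ and $\theta,\varepsilon\in(0,1]$, with $\theta<1$. If $\cH^s(S)=0$, then $S$ is covered by countably many balls $B(z_j,c\theta^{k_j})$, where the $k_j$ are positive integers and $\sum_j\theta^{sk_j}<\varepsilon$.
\end{lemma}

\begin{proof}
Choose a cover $(U_j)$ of $S$ and numbers $t_j>\diam U_j$ with $\sum_jt_j^s<\varepsilon(c\theta)^s$. Then $t_j<c\theta$, so there is an integer $k_j\ge1$ with $c\theta^{k_j+1}<t_j\le c\theta^{k_j}$. Take any $z_j\in U_j$. Then $U_j\subseteq B(z_j,c\theta^{k_j})$, and $\sum_j\theta^{sk_j}\le(c\theta)^{-s}\sum_jt_j^s<\varepsilon$.
\end{proof}

\subsection{\texorpdfstring{$(\alpha,\beta)$}{(alpha,beta)}-Schmidt Games}

\begin{theorem}[{\cite[Section 6.2]{BR}}]
\label{thm:schmidt}
Let $X$ be complete and let $m\ge1$. Suppose that there is a closed ball $B_0$ of radius $r_0>0$ such that every closed ball in $B_0$ of radius $\rho\in(0,r_0)$ contains $m$ closed balls of radius $\beta\rho$ with pairwise disjoint interiors. If
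\[
\dimH(S)<\frac{\log m}{\log(1/q)},
\]
then Player II has a winning strategy in the $(\alpha,\beta)$-Schmidt game with target $S$.
\end{theorem}

Light moves push point masses out of the interior of the current ball. An occasional move that keeps the center ensures that the outcome stays away from them.

\begin{proof}
Choose an integer $L\ge2$ so large that
\[
s:=\frac{L-1}{L}\cdot\frac{\log m}{\log(1/q)}>\dimH(S).
\]
Then $\cH^s(S)=0$ and $q^{Ls}=m^{-(L-1)}$. Apply Lemma~\ref{lem:cover} with $\theta=q^L$, $c=(1/\beta-1)r_0$, and $\varepsilon=1$. It covers $S$ by balls $B(z_j,cq^{k_jL})$ such that the weights $w_j:=m^{-k_j(L-1)}$ have sum less than $1$. Let $\mu:=\sum_jw_j\delta_{z_j}$, where $\delta_z$ is the unit mass at $z$.

Player II opens with $B_0$. In rounds $L,2L,3L,\dots$ she plays a ball with the same center as the ball of Player I. In all other rounds she makes a light move, which the hypothesis allows.

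Suppose that the outcome $x$ lies in $S$. Then $d(z_j,x)<cq^n=(1/\beta-1)r_n$ for some $j$, where $n=k_jL$. The common center $y$ of $A_n$ and $B_n$ satisfies $d(x,y)\le r_n$, so $d(z_j,y)<r_n/\beta$. Hence $z_j\in A_n^\circ\subseteq B_{n-1}^\circ$. Exactly $k_j(L-1)$ of the rounds $1,\dots,n-1$ are not multiples of $L$, so \eqref{eq:light} gives
\[
w_j\le\mu(B_{n-1}^\circ)\le w_j\,\mu(X)<w_j,
\]
a contradiction.
\end{proof}

\subsection{Subgames on Doubling Spaces}
In a subgame, keeping the center may be forbidden. The doubling property provides a substitute, because it lets us spread each mass over a bounded number of points. Recall that $X$ is \emph{doubling} if there is an integer $D$ such that every closed ball of radius $r$ is covered by at most $D$ closed balls of radius $r/2$.

\begin{theorem}
\label{thm:subgame}
Let $X$ be complete and doubling, let $m\ge2$, and consider a subgame of the $(\alpha,\beta)$-Schmidt game with target $S$. Suppose that there are an available opening $B_0$ and an integer $n_0\ge0$ such that, in every round $n>n_0$ of every play that begins with $B_0$, Player II has $m$ available replies with pairwise disjoint interiors. Put $s:=\log m/\log(1/q)$. If $\cH^s(S)=0$, then Player II has a winning strategy.
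\end{theorem}

The criterion in \cite[Section 6.3]{BR} is the case $\dimH(S)<s$, an inequality that forces $m\ge2$.

\begin{proof}
Since $q^s=1/m$, Lemma~\ref{lem:cover} covers $S$ by balls $B(z_j,r_{n_j})$, $j\ge1$, with $\sum_jm^{-n_j}<D^{-2}m^{-n_0}$. For each $j$, cover $\overline B(z_j,2r_{n_j})$ by at most $D^2$ closed balls of radius $r_{n_j}/2$, and place a mass $w_j:=m^{n_0-n_j}$ at each of their centers. The sum $\mu$ of all these masses satisfies $\mu(X)<1$.

Player II opens with $B_0$, plays arbitrarily through round $n_0$, and makes light moves from then on. By \eqref{eq:light}, $\mu(B_n^\circ)\le m^{n_0-n}\mu(X)$ for every $n$.

Suppose that the outcome lies in $B(z_j,r_n)$, where $n=n_j$. Then the center of $B_n$ lies in $\overline B(z_j,2r_n)$, so it is within $r_n/2$ of a point that received the mass $w_j$. That point belongs to $B_n^\circ$, and therefore
\[
w_j\le\mu(B_n^\circ)\le w_j\,\mu(X)<w_j,
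\]
a contradiction.
\end{proof}

\begin{example}
Let the players choose nested closed $b$-adic cubes in $\R^N$, descending one level at each move. With the maximum norm, this is a subgame with $\alpha=\beta=1/b$ and $m=b^N$. Player II therefore wins whenever $\cH^{N/2}(S)=0$.
\end{example}

\subsection{Subgames Without the Doubling Property}
If a subgame is played on a space that is not doubling, all the available balls may pass through a single point.

\begin{proposition}
\label{prop:counter}
Let $X=\ell^\infty$. There is a subgame of the $(\frac12,\frac12)$-Schmidt game on $X$ in which Player II has two replies with disjoint interiors in every round, yet every play has outcome $0$. Thus Player I wins with the target $\{0\}$, although $\dimH(\{0\})=0<\frac12=\log2/\log4$.
\end{proposition}

\begin{proof}
For $k\ge0$ and a sequence of signs $\sigma\in\{-1,1\}^k$, let $Q_\sigma$ be the closed ball of radius $2^{-k}$ centered at $2^{-k}(\sigma_1,\dots,\sigma_k,0,0,\dots)$. Explicitly,
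\[
Q_\sigma=\bigl\{x\bigm|0\le\sigma_ix_i\le2^{1-k}\text{ for }i\le k,\ \ |x_i|\le2^{-k}\text{ for }i>k\bigr\}.
\]
The balls $Q_{(\sigma,1)}$ and $Q_{(\sigma,-1)}$ lie in $Q_\sigma$ and have half its radius. Their interiors are disjoint, since $x_{k+1}$ is positive on one interior and negative on the other. Require Player II to open with the unit ball $Q_\emptyset$, and require each player to answer $Q_\sigma$ with one of these two balls. Every $Q_\sigma$ contains $0$, so the outcome is always $0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BHNS}
D.~Badziahin, S.~Harrap, E.~Nesharim, and D.~Simmons,
\emph{Schmidt games and Cantor winning sets},
Ergodic Theory Dynam. Systems, published online 2024; arXiv:1804.06499.

\bibitem{BR}
I.~Bella\"iche and A.~Rosenzweig,
\emph{Determining the winner in alternating-move games},
arXiv preprint, 2026.

\bibitem{DFSU}
T.~Das, L.~Fishman, D.~Simmons, and M.~Urba\'nski,
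\emph{A variational principle in the parametric geometry of numbers},
Adv. Math. 437 (2024); arXiv:1901.06602.

\bibitem{ES}
P.~Erd\H{o}s and J.~L.~Selfridge,
\emph{On a combinatorial game},
J. Combin. Theory Ser. A 14 (1973), 298--301.

\bibitem{Fal}
K.~Falconer,
\emph{Fractal Geometry: Mathematical Foundations and Applications},
2nd ed., Wiley, 2003.

\bibitem{GS}
D.~Gale and F.~M.~Stewart,
\emph{Infinite games with perfect information},
in Contributions to the Theory of Games II, Ann. of Math. Stud. 28, Princeton University Press, 1953, 245--266.

\bibitem{Kra}
D.~Kraizberg,
\emph{Winning criteria for open games: a game-theoretic approach to prefix codes},
arXiv:2601.17521, 2026.

\bibitem{Martin}
D.~A.~Martin,
\emph{Borel determinacy},
Ann. of Math. 102 (1975), 363--371.

\bibitem{Sch}
W.~M.~Schmidt,
\emph{On badly approximable numbers and certain games},
Trans. Amer. Math. Soc. 123 (1966), 178--199.

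\end{thebibliography}

\end{document}
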